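# The Total Rotation of the Lanczos Vectors in the Method of Gradients

Claude

*Autonomous unpublished manuscript*

Hestenes and Karush showed that the Lanczos vectors formed from the iterates of their gradient method converge to characteristic vectors, at rates governed by the gaps between the roots. We determine, within a constant factor, how far these vectors can turn on the way. Suppose that the initial vector involves $r$ distinct roots, and that the steps are positive and less than the reciprocal of their spread. An example shows that the angles of rotation, summed over the whole infinite iteration, can approach or exceed $\pi r(r-1)/4$. We prove that they never exceed an absolute constant times $r^2$, whatever the roots and the initial vector. The same bound holds for the symmetric tridiagonal QR algorithm with shifts on one side of the spectrum. A second example shows that, for large $r$ and small $\epsilon$, a number of steps of order $r^2/\epsilon$ may be needed to bring all residuals below $\epsilon$, even from a random initial vector.

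## I. Introduction

Let $A$ be a real symmetric matrix, and put $\mu(x)=(Ax,x)/(x,x)$. Hestenes and Karush¹ studied the iteration

$$x^{i+1}=x^i-\alpha^i(Ax^i-\mu^ix^i),\qquad \mu^i=\mu(x^i).\tag{1}$$

Write $x^0=a_1y_1+\dots+a_ry_r$, where $r\ge2$, $a_k>0$, and the $y_k$ are unit characteristic vectors with roots $\lambda_1<\dots<\lambda_r$. We restrict $A$ to the span of the $y_k$ and set $M=\lambda_r-\lambda_1$. Arithmetic is exact throughout.

Orthonormalizing $x^i,Ax^i,\dots,A^{r-1}x^i$ gives the Lanczos vectors $u^i_1,\dots,u^i_r$. Theorem 10.1 of the paper cited says that $u^i_j\to y_j$ for every $j$ when the step is a positive constant less than $1/M$. Its section XI gives the eventual rates. These rates degenerate as roots come together, and they do not describe the earlier part of the iteration. We ask how much can be asserted uniformly in the roots and the initial vector.

In one step the space $\mathcal A^i_j$ spanned by $u^i_1,\dots,u^i_j$ undergoes a plane rotation, through an angle $\theta^i_j$. Put

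$$K_j=\sum_{i=0}^\infty\theta^i_j,\qquad N_m=\sum_{j=1}^m(r-j).$$

Our main result is that, for $1\le m<r$,

$$\frac\pi2N_m\le\sup\,(K_1+\dots+K_m)\le CN_m.\tag{2}$$

Here $C$ is an absolute constant, and the supremum is over all roots, all initial vectors, and all steps $0<\alpha^i<1/M$. Thus the first $m$ spaces can turn through a total angle of order $mr$, and no more. We do not determine the best $C$.

The lower bound is proved in section III and the upper bound in sections IV and V. For constant $\alpha$ it follows that the residuals of all the Lanczos vectors, at all steps, have a sum of order at most $r^2/\alpha$. Section VI shows that the resulting estimate of the number of steps cannot be improved by choosing $x^0$ at random.

In present terms the process is a QR algorithm, and its eventual behavior is known in detail.² Its interpolation by a flow, and the sorting and monotonicity properties of such flows, are also classical.³ Halting times have been studied for random matrices.⁴ Uniform rates of deflation are known for suitable shifts placed near the roots,⁵ but such shifts are not supplied by a fixed $\alpha$. The length of a single gradient path of a quadratic function was estimated by Gupta, Balakrishnan, and Ramdas,⁶ and our first example uses roots in geometric progression, as theirs does. We know of no earlier bound, polynomial in $r$ and independent of the data, for the rotation of the whole basis.

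The proof of the upper bound treats the iteration as a sorting process and charges its rotation to the removal of inversions. The quantity that counts inversions is analogous to Glimm's interaction potential for conservation laws.⁷

---

¹ M. R. Hestenes and W. Karush, A method of gradients for the calculation of the characteristic roots and vectors of a real symmetric matrix, J. Research NBS **47**, 45–61 (1951).

² D. S. Watkins, Understanding the QR algorithm, SIAM Review **24**, 427–440 (1982); M. Zhao, Element-wise convergence behavior of subspace iteration, arXiv:2609.21540.

³ J. Moser, Lecture Notes in Physics **38**, 467–497 (1975); W. W. Symes, Physica D **4**, 275–280 (1982); P. Deift, T. Nanda, and C. Tomei, SIAM J. Numer. Anal. **20**, 1–22 (1983); R. W. Brockett, Linear Algebra Appl. **146**, 79–91 (1991); J. C. Lagarias, SIAM J. Matrix Anal. Appl. **12**, 449–462 (1991).

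⁴ P. Deift and T. Trogdon, Universality for the Toda algorithm to compute the largest eigenvalue of a random matrix, arXiv:1604.07384.

⁵ W. Hoffmann and B. N. Parlett, SIAM J. Numer. Anal. **15**, 929–937 (1978); J. Banks, J. Garza-Vargas, and N. Srivastava, Global convergence of Hessenberg shifted QR I, arXiv:2111.07976.

⁶ C. Gupta, S. Balakrishnan, and A. Ramdas, Path length bounds for gradient descent and flow, J. Mach. Learn. Res. **22** (2021).

⁷ J. Glimm, Comm. Pure Appl. Math. **18**, 697–715 (1965).

## II. Properties of the Lanczos Vectors

The facts in this section are standard. We take the $y_k$ as coordinate vectors and write eq (1) as

$$x^{i+1}=B_ix^i,\qquad B_i=\alpha^i(\sigma^iI-A),\qquad \sigma^i=\mu^i+1/\alpha^i.$$

The steps will be called *admissible* if $\alpha^i>0$ and $\sigma^i>\lambda_r$ for all $i$. This holds when $0<\alpha^i<1/M$, and it is assumed until section VII. The coordinates of $x^i$ are then positive, and are given by

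$$a^i_k=a_k\phi_i(\lambda_k),\qquad \phi_i(\lambda)=\prod_{n<i}\{1+\alpha^n(\mu^n-\lambda)\}.$$

Let $P^i_j$ be the orthogonal projection on $\mathcal A^i_j$, with $P^i_0=0$. We have $\mathcal A^{i+1}_j=B_i\mathcal A^i_j$, and the vectors $u^{i+1}_j$ are obtained by orthonormalizing the vectors $B_iu^i_j$ in order.

In the basis $u^i_1,\dots,u^i_r$ the matrix of $A$ is a tridiagonal matrix $T^i$, with positive off-diagonal elements $t^i_2,\dots,t^i_r$. If we set $t^i_1=t^i_{r+1}=0$, the residual of $u^i_j$ is

$$|Au^i_j-\mu(u^i_j)u^i_j|=\{(t^i_j)^2+(t^i_{j+1})^2\}^{1/2}.$$

**Lemma 2.1.** *Let $1\le j<r$, $f=u^{i+1}_j$, $g=u^i_{j+1}$, and $X=P^i_j-P^{i+1}_j$. A plane rotation through an angle $\theta=\theta^i_j\in[0,\pi/2]$ carries $\mathcal A^i_j$ to $\mathcal A^{i+1}_j$, and*

$$Xf=(\sin\theta)g,\qquad Xg=(\sin\theta)f,\qquad \|X\|=\sin\theta,\tag{3}$$

$$(\sigma^i-\lambda_r)\sin\theta\le t^i_{j+1}\le(\sigma^i-\lambda_1)\sin\theta.\tag{4}$$

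Both spaces contain $\mathcal A^{i+1}_{j-1}$ and are contained in $\mathcal A^i_{j+1}$. Let $\Pi$ be the orthogonal complement of $\mathcal A^{i+1}_{j-1}$ in $\mathcal A^i_{j+1}$. It is a plane containing $f$ and $g$. The old space meets $\Pi$ in the line perpendicular to $g$, and the new space meets it in the line of $f$. Hence $\sin\theta=|(f,g)|$ and $X=P_\Pi-gg^T-ff^T$.

Next, $B_iu^i_j$ is the sum of $Rf$ and a vector of $\mathcal A^{i+1}_{j-1}$, where $R$ is the distance from $B_iu^i_j$ to $B_i\mathcal A^i_{j-1}$. This distance lies between the least and greatest roots of $B_i$. Taking the inner product with $g$ gives $-\alpha^it^i_{j+1}=R(f,g)$. Thus $(f,g)=-\sin\theta$, and eq (3) and (4) follow.

The passage from $T^i$ to $T^{i+1}$ is a QR step with shift $\sigma^i$. The $\theta^i_j$ are the angles, taken in $[0,\pi/2]$, of its plane (Givens) rotations. The usual formula for their product gives

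$$|(u^{i+1}_j,u^i_j)|=\cos\theta^i_{j-1}\cos\theta^i_j,\qquad \theta^i_0=\theta^i_r=0.$$

The line of the $j$th Lanczos vector therefore turns through a total angle between $\max(K_{j-1},K_j)$ and $K_{j-1}+K_j$.

For the examples we use a random subset $S$ of $\{1,\dots,r\}$ having $j$ elements. Its probability is proportional to the weight

$$\Delta(S)^2\prod_{k\in S}(a^i_k)^2,\qquad \Delta(S)=\prod_{k<l;\ k,l\in S}(\lambda_l-\lambda_k).\tag{5}$$

**Lemma 2.2.** *Let $P=P^i_j$. Then $\Pr(k\in S)=P_{kk}$, and for real numbers $f_k$,*

$$\operatorname{Var}\sum_{k\in S}f_k=\sum_{k<l}(f_k-f_l)^2P_{kl}^2.\tag{6}$$

*For $f_k=\lambda_k$ this variance equals $(t^i_{j+1})^2$.*

The weight (5) is the square of a maximal minor of $(x^i,Ax^i,\dots,A^{j-1}x^i)$. So $S$ has the determinantal distribution with kernel $P$. For this distribution⁸ $\Pr(k\in S)=P_{kk}$, and $\Pr(k,l\in S)=P_{kk}P_{ll}-P_{kl}^2$ when $k\ne l$. Equation (6) follows on using $P^2=P$. For $f_k=\lambda_k$ its right side is half the sum of squares of the elements of $AP-PA$. In the Lanczos basis the only nonzero elements of that matrix are one pair $\pm t^i_{j+1}$.

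---

⁸ R. Lyons, Determinantal probability measures, Publ. Math. IHÉS **98**, 167–212 (2003).

## III. A Lower Bound for the Rotation

**Theorem 3.1.** *Fix any positive coefficients $a_1,\dots,a_r$ and a constant step $0<\alpha<1$. Let $\lambda_k=\eta^{r-k}$, with $0<\eta<1$. Then*

$$\liminf_{\eta\to0}K_j\ge\frac\pi2(r-j),\qquad 2\le j<r,$$

$$\liminf_{\eta\to0}K_1\ge\sum_{k=2}^r\arcsin\frac{a_k}{(a_1^2+\dots+a_k^2)^{1/2}}.$$

Here $M<1$ and $1/\alpha\le\sigma^i\le2/\alpha$. For $0\le\lambda\le1$ we therefore have

$$1-i\alpha\lambda\le\phi_i(\lambda)/\phi_i(0)\le e^{-i\alpha\lambda/2}.$$

Let $i_k$ be the integer part of $\eta^{1/2}/\lambda_k$. For small $\eta$, $0=i_r<i_{r-1}<\dots<i_1$. At $i=i_k$ the ratio $\phi_i(\lambda_l)/\phi_i(0)$ tends to 1 if $l\le k$. It tends to 0 faster than any power of $\eta$ if $l>k$.

For $S=\{s_1<\dots<s_j\}$, the number $\Delta(S)$ is asymptotic to $\prod_n\lambda_{s_n}^{n-1}$, a power of $\eta$. Hence at step $i_k$, if $j\le k$, the probability that $S\subset\{1,\dots,k\}$ tends to 1.

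Suppose $2\le j\le k$. If the largest element of $S$ is less than $k$, replacing it by $k$ multiplies the weight by a factor tending to infinity. Thus $\Pr(\max S=k)\to1$. By lemma 2.2, for $2\le j<k\le r$,

$$|P_j^{i_k}y_k|\to1,\qquad |P_j^{i_{k-1}}y_k|\to0.$$

In one step the angle between $y_k$ and $\mathcal A^i_j$ changes by at most $\theta^i_j$. So the steps $i_k\le i<i_{k-1}$ contribute at least $\pi/2-o(1)$ to $K_j$. Summing over $k=j+1,\dots,r$ proves the first assertion.

For $j=1$ the argument is the same, except that $|P_1^{i_k}y_k|^2$ tends to $a_k^2/(a_1^2+\dots+a_k^2)$. This proves the theorem.

Rapidly increasing coefficients make the bound for $K_1$ approach $\pi(r-1)/2$, which gives the left side of eq (2). For $j\ge2$ no choice of positive coefficients avoids the rotation.

## IV. A Count of Inversions

We join the successive bases by the usual interpolating flow (see footnote 3). For $i\le\tau<i+1$ let $L(\tau)=\log B_i$. This matrix is diagonal, and admissibility gives

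$$L_1\ge L_2\ge\dots\ge L_r.$$

Only this ordering will be used in the estimates of the present section.

Let $u_1(\tau),\dots,u_r(\tau)$ be obtained by orthonormalizing the vectors $\exp(\int_0^\tau L)\,u^0_j$. Let $P_j(\tau)$ project on the span of the first $j$ of them. At integer times these agree with $u^i_j$ and $P^i_j$. Each projection has the form $P=Y(Y^TY)^{-1}Y^T$ with $\dot Y=LY$. Therefore

$$\dot P=LP+PL-2PLP,\qquad \dot P_{kk}=2\sum_l(L_k-L_l)P_{kl}^2.\tag{7}$$

Fix $j$, and let $b_1,\dots,b_r$ be the coordinates of $u_j(\tau)$. Put $J=I-P_j-P_{j-1}$. From $u_ju_j^T=P_j-P_{j-1}$ and eq (7) we get $\dot u_j=JLu_j$. Since $Ju_j=0$, this may be written

$$\dot b_k=\sum_l(L_l-L_k)J_{kl}b_l.\tag{8}$$

Divide $[0,1]$ into consecutive intervals $I_1,\dots,I_r$ of lengths $b_1^2,\dots,b_r^2$. Let $F_k$ be the midpoint of $I_k$. Define

$$D_j=2\sum_{k<l}(L_k-L_l)(F_l-F_k)\{(P_j)_{kl}^2+(P_{j-1})_{kl}^2\}.\tag{9}$$

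For $k\ne l$, the sum of $(P_j)_{kl}$ and $(P_{j-1})_{kl}$ is $-J_{kl}$, and their difference is $b_kb_l$. Hence $D_j=D'+D''$, where

$$D'=\sum_{k<l}(L_k-L_l)(F_l-F_k)J_{kl}^2,\qquad D''=\sum_{k<l}(L_k-L_l)(F_l-F_k)b_k^2b_l^2.$$

All terms in these sums are nonnegative.

**Lemma 4.1.** *For $1\le m\le r$,*

$$\int_0^\infty(D_1+\dots+D_m)\,d\tau\le N_m.$$

Let $p_j$ be the diagonal of $P_j$, regarded as a vector, and put $w_j=p_j-p_{j-1}$. Each $w_j$ is a probability distribution on $\{1,\dots,r\}$. Introduce the skew form

$$[p,w]=\tfrac12\sum_{k,l}\operatorname{sgn}(k-l)\,p(k)w(l).$$

Then $\frac12+[w_j,w_n]$ is the probability that a sample from $w_j$ exceeds an independent sample from $w_n$, a tie counting one half. The count of inversions

$$\Phi=\sum_{j\le m}\ \sum_{n>j}\bigl(\tfrac12+[w_j,w_n]\bigr)=\tfrac12N_m+\sum_{j\le m}[p_{j-1},p_j]+[p_m,p_r]$$

therefore lies between 0 and $N_m$. Since $p_r$ is constant, differentiation and rearrangement give

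$$\dot\Phi=\sum_{j\le m}[\dot p_{j-1}+\dot p_j,w_j]+\sum_{j>m}[\dot p_m,w_j].$$

By eq (7), with the midpoints $F_k$ that belong to $u_j$,

$$[\dot p_n,w_j]=\sum_k\dot p_n(k)(F_k-\tfrac12)=-2\sum_{k<l}(L_k-L_l)(F_l-F_k)(P_n)_{kl}^2\le0.$$

Thus $\dot\Phi\le-(D_1+\dots+D_m)$, and the lemma follows by integration.

We show next that a vector cannot move far without a definite contribution to this integral.

**Lemma 4.2.** *For every $j$ and all $0\le\tau_0<\tau_1$,*

$$|u_j(\tau_1)-u_j(\tau_0)|^4\le192\int_{\tau_0}^{\tau_1}D_j\,d\tau.$$

Let $c_k$ be the coordinates of $u_j(\tau_0)$. Define the overlap $o_k$ to be $\min(b_k^2,c_k^2)$ if $b_kc_k>0$, and 0 otherwise. Put

$$h_k=b_k^2-o_k,\qquad H=\sum_kh_k,\qquad \omega(s)=\min(s,1-s),\qquad \Psi=\sum_kh_k\omega(F_k).$$

Then $0\le h_k\le b_k^2$ and $\Psi(\tau_0)=0$. It suffices to prove

$$|u_j(\tau)-u_j(\tau_0)|^4\le64\Psi,\qquad \dot\Psi\le3D_j.\tag{10}$$

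The function $\Psi$ is locally Lipschitz, and derivatives below are taken from the right.

*The first inequality.* Whatever the signs, $(b_k-c_k)^2\le2(b_k^2+c_k^2-2o_k)$. Summing gives

$$|u_j(\tau)-u_j(\tau_0)|^2\le4H.$$

Let $\chi$ equal $h_k/b_k^2$ on each $I_k$ of positive length. Then $0\le\chi\le1$ and $\int_0^1\chi=H$. Since $\omega$ is concave, $\Psi\ge\int_0^1\chi\omega$. The last integral is least when $\chi=1$ on two end intervals of length $H/2$. Hence $\Psi\ge H^2/4$, and the first inequality follows.

*The variation of the weights $\omega(F_k)$.* By eq (7), the derivative of $b_k^2$ is $\sum_lg_{kl}$, where

$$g_{kl}=-g_{lk}=2(L_k-L_l)\{(P_j)_{kl}^2-(P_{j-1})_{kl}^2\}.$$

For $k<l$, the coefficient of $g_{kl}$ in $\dot F_n$ is 1 if $k<n<l$, is $\frac12$ if $n=k$ or $l$, and is 0 otherwise. These coefficients, multiplied by $b_n^2$ and summed over $n$, give $F_l-F_k$. By eq (9), the variation of the weights contributes to $\dot\Psi$ at most

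$$\sum_nb_n^2|\dot F_n|\le\sum_{k<l}|g_{kl}|(F_l-F_k)\le D_j.\tag{11}$$

*The variation of the $h_k$.* We have $\dot h_k=2e_kb_k\dot b_k$, with $e_k$ equal to 0 or 1. By eq (8) the remaining part of $\dot\Psi$ is

$$Z=2\sum_{k<l}(L_k-L_l)J_{kl}b_kb_l\{e_l\omega(F_l)-e_k\omega(F_k)\}.$$

For $k<l$, both $\omega(F_k)$ and $\omega(F_l)$ are at most $\min(F_l,1-F_k)$. The square of the expression in braces is therefore at most $F_l(1-F_k)$. Cauchy's inequality gives $Z\le2\sqrt{D'G}$, where

$$G=\sum_{k<l}(L_k-L_l)\,b_k^2b_l^2\,\frac{F_l(1-F_k)}{F_l-F_k}.$$

Terms with $b_kb_l=0$ are omitted here.

We claim that $G\le4D''$. Since $L_k-L_l=\sum_{k\le s<l}(L_s-L_{s+1})$, it is enough to compare the two sums over $k\le s<l$ for one fixed $s$, without the factor $L_k-L_l$. Let $q=b_1^2+\dots+b_s^2$. The sum belonging to $D''$ is

$$\int_0^q\!\!\int_q^1(v-u)\,dv\,du=\tfrac12q(1-q).$$

In the sum belonging to $G$ we have $F_k\le q\le F_l$, so

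$$F_l(1-F_k)=(F_l-F_k)+F_k(1-F_l)\le(F_l-F_k)+q(1-q).$$

By convexity, $1/(F_l-F_k)$ is at most the mean of $1/(v-u)$ over $I_k\times I_l$. That sum is therefore at most

$$q(1-q)\Bigl\{1+\int_0^q\!\!\int_q^1\frac{dv\,du}{v-u}\Bigr\}.$$

The double integral equals $-q\log q-(1-q)\log(1-q)$, which is at most $\log2<1$. This proves the claim.

Consequently $Z\le4\sqrt{D'D''}\le2D_j$. Together with eq (11) this gives the second inequality of eq (10), and the lemma is proved.

## V. The Upper Bound for the Rotation

Lemma 4.2 limits the number of large displacements. A path might still have great length while remaining in a small ball. The next lemma excludes this by using the fact that each step is a single plane rotation.

**Lemma 5.1.** *Let $1\le j<r$, $u=u^p_j$, and $v=u^p_{j+1}$. Suppose that $|u^i_j-u|\le\frac12$ and $|u^i_{j+1}-v|\le\frac12$ for $p\le i\le q$. Then*

$$\sum_{p\le i<q}\theta^i_j\le\frac\pi2.$$

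For $p\le i<q$ take $f,g,X,\theta$ as in lemma 2.1. Write $u=f+e$ and $v=g+e'$, so that $|e|,|e'|\le\frac12$. Since $u,v,f,g$ are unit vectors, $(f,e)=-|e|^2/2$ and $(g,e')=-|e'|^2/2$. By eq (3),

$$(v,Xu)\ge\sin\theta\,\bigl(1-\tfrac12|e|^2-\tfrac12|e'|^2-|e||e'|\bigr)\ge\tfrac12\sin\theta.$$

The left sides telescope when summed over $i$. Since $P^p_jv=0$ and $P^q_ju^q_{j+1}=0$, their sum is

$$(v,(P^p_j-P^q_j)u)=-(P^q_j(v-u^q_{j+1}),u)\le\tfrac12.$$

Thus $\sum\sin\theta^i_j\le1$. The lemma follows from $\theta\le\frac\pi2\sin\theta$.

**Theorem 5.1.** *For all roots, all initial vectors, and all admissible steps,*

$$K_1+\dots+K_m\le CN_m,\qquad 1\le m<r,$$

*where one may take $C=3\cdot10^4$.*

Fix $j$. Set $i_0=0$. Let $i_{n+1}$ be the first index after $i_n$ at which $u_j$ or $u_{j+1}$ is at distance more than $\frac12$ from its position at $i_n$. By lemma 4.2, each completed interval satisfies

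$$\int_{i_n}^{i_{n+1}}(D_j+D_{j+1})\,d\tau\ge\frac1{16\cdot192}=\frac1{3072}.$$

Such an interval contributes at most $\pi$ to $K_j$: at most $\pi/2$ from its last step, and at most $\pi/2$ from all the others, by lemma 5.1.

By lemma 4.1 there are only finitely many completed intervals. The steps after the last of them contribute at most $\pi/2$, again by lemma 5.1. Hence

$$K_j\le\frac\pi2+3072\pi\int_0^\infty(D_j+D_{j+1})\,d\tau.$$

Sum over $j\le m$ and apply lemma 4.1. Since $m\le N_m$ and $N_{m+1}\le2N_m$,

$$K_1+\dots+K_m\le\frac\pi2m+3072\pi(N_m+N_{m+1})\le9217\pi N_m.$$

This proves the theorem, and with it eq (2).

**Corollary 1.** *Apply the QR algorithm, without deflation, to a real symmetric tridiagonal matrix of order $r$ with nonzero off-diagonal elements. Let the shifts be all strictly above, or all strictly below, the spectrum. Then the sum of all the Givens angles, over all steps, is at most $Cr(r-1)/2$.*

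Take $A$ to be the given matrix, changing its sign if the shifts lie below. Take $x^0=(1,0,\dots,0)$ and $\alpha^i=1/(\sigma^i-\mu^i)$. These steps are admissible, and the theorem applies. The unshifted algorithm for a positive definite matrix is included.

**Corollary 2.** *For a constant step $0<\alpha<1/M$,*

$$\sum_{i=0}^\infty\ \sum_{j=2}^rt^i_j\le\frac{Cr(r-1)}\alpha.\tag{12}$$

*In particular, at most $Cr^2/(\alpha\epsilon)$ pairs $(i,j)$ have $t^i_j\ge\epsilon$.*

This follows from eq (4), since $\sigma^i-\lambda_1<2/\alpha$.

## VI. Slow Convergence From a Random Initial Vector

By corollary 2, all the $t^i_j$ are below $\epsilon$ at some step $i\le Cr^2/(\alpha\epsilon)$. We show that the first such step can be this late, within a constant factor, even when no coefficient of $x^0$ is unusually small.

Call $x^0$ *balanced* if

$$\Bigl(\sum_ka_k^2\Bigr)\Bigl(\sum_ka_k^{-2}\Bigr)\le4r^2.$$

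Equal coefficients have this property. We normalize so that $\sum a_k^2=r$. The sign $\asymp$ will mean equality within absolute constant factors.

**Lemma 6.1.** *Let $x^0$ be balanced. Let $E$ be a set of $n\ge r/3$ indices whose roots are the zeros of the $n$th Chebyshev polynomial of an interval of half-length $\rho$. Put*

$$H_E(l)=\sum_{S\subset E,\ |S|=l}\Delta(S)^2\prod_{k\in S}a_k^2.$$

*Then $H_E(l+1)/H_E(l)\asymp r(\rho/2)^{2l}$ for $0\le l<n$.*

The $H_E(l)$ are the Hankel determinants of the weights $a_k^2$, $k\in E$. Their ratio is thus the minimum of $\sum_Ea_k^2q(\lambda_k)^2$ over monic polynomials $q$ of degree $l$.⁹

The monic Chebyshev polynomial $q_l$ of the interval has modulus at most $2(\rho/2)^l$ there. This gives the upper bound $4r(\rho/2)^{2l}$.

For any monic $q$ of degree $l$, discrete orthogonality and Cauchy's inequality give

$$n(\rho/2)^{2l}\le\sum_Eq_l^2=\sum_Eqq_l\le\Bigl(\sum_Ea_k^2q^2\Bigr)^{1/2}\,2(\rho/2)^l\,(4r)^{1/2}.$$

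The minimum is therefore at least $r(\rho/2)^{2l}/144$.

**Theorem 6.1.** *There are absolute constants $c>0$ and $r_0$ with the following property. For $r\ge r_0$ and $0<\epsilon\le c$ there are roots $\lambda_1<\dots<\lambda_r$, with $M=1$, such that for every balanced $x^0$ and all steps $0<\alpha^i<1$,*

$$\max_jt^i_j\ge\epsilon\qquad\text{whenever}\qquad\sum_{n<i}\alpha^n\le\frac{cr^2}\epsilon.$$

We use two narrow clusters of roots. Their widths are chosen so that the exchanges between them follow one another without a pause.

Let $n_1=\lfloor(r-1)/2\rfloor$, $n_2=r-1-n_1$, and $\nu=\lfloor(n_1-1)/2\rfloor$. Let $0<d\le\frac16$ be a number to be fixed later. The roots are as follows.

- The first cluster, with index set $E_1$, consists of the $n_1$ Chebyshev zeros of the interval with center 0 and half-length $\rho_1=2de^{-\nu-1}$.
- The second, with index set $E_2$, consists of the $n_2$ Chebyshev zeros of the interval with center $d$ and half-length $\rho_2=2de^{-\nu}$.
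- The remaining root is $\lambda_r=\lambda_1+1$.

For large $r$ both half-lengths are at most $d/4$.

Fix $i$ with $\Sigma=\sum_{n<i}\alpha^n<\nu^2/(2d)$, and write $\phi=\phi_i$. On $[-d,2d]$ each factor of $\phi$ is at least $1-3d\ge\frac12$. Hence $0\le-(\log\phi)'\le2\Sigma$ there. It follows that

$$h=\log\{\phi(0)/\phi(d)\}$$

lies in $[0,\nu^2)$. It also follows that, on each cluster, $\log\phi$ differs from its value at the center by at most $2\nu^2e^{-\nu}$.

Let $W(l,m,z)$ be the total weight (5) of the sets containing $l$ indices of $E_1$, $m$ indices of $E_2$, and $z\in\{0,1\}$ copies of the index $r$. In $\phi$, and in every difference between roots of different groups, replace each cluster root by its center. This changes each weight by a factor $\exp O(r^3e^{-\nu})$, which tends to 1. Therefore

$$W(l,m,z)\asymp H_{E_1}(l)H_{E_2}(m)\,\phi(0)^{2l}\phi(d)^{2m}d^{2lm}\,\{a^i_r\lambda_r^l(\lambda_r-d)^m\}^{2z}.$$

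By lemma 6.1, for $0\le l<n_1$ and $0\le m<n_2$,

$$\frac{W(l+1,m,z)}{W(l,m+1,z)}\asymp\frac{(\rho_1/2)^{2l}}{(\rho_2/2)^{2m}}\,e^{2h}d^{2m-2l}=e^{2\{h-(\nu+1)l+\nu m\}}.\tag{13}$$

Write $\lfloor h\rfloor=p\nu+q$ with integers $0\le p,q<\nu$, and choose

$$l_0=\nu+q,\qquad m_0=l_0+1-p.$$

Then $(\nu+1)l_0-\nu m_0=\lfloor h\rfloor$. Also $0\le l_0<n_1$ and $0\le m_0<n_2$. Put $j_0=l_0+m_0+1$, and note that $j_0+1<r$.

Fix $z$, and write $W_l=W(l,j_0-l,z)$ for the possible values of $l$. Equation (13) becomes

$$W_{l+1}/W_l\asymp e^{-2(2\nu+1)(l-l_0)}.$$

Thus $W_{l_0}\asymp W_{l_0+1}$. For large $r$ the other terms decrease by a factor of at least 2 at each move away from this pair. Now take the random set $S$ of size $j_0+z$, conditioned to contain $z$ copies of the index $r$. Its count $|S\cap E_1|$ takes each of the values $l_0$ and $l_0+1$ with probability at least an absolute constant $c_1>0$.

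The conditioning events for $z=0$ and $z=1$ have probabilities $1-(P^i_{j_0})_{rr}$ and $(P^i_{j_0+1})_{rr}$. Their sum is at least 1, since the spaces are nested. So for one of the sizes $j=j_0,\ j_0+1$, each of the two values has unconditional probability at least $c_1/2$. For that $j$,

$$\operatorname{Var}|S\cap E_1|\ge c_1/4.$$

The first cluster is at distance at least $d/2$ from all other roots. Apply eq (6) once to the roots and once to the indicator of $E_1$. This gives

$$(t^i_{j+1})^2\ge(d/2)^2\operatorname{Var}|S\cap E_1|\ge c_1d^2/16.$$

Finally take $d=4\epsilon/\sqrt{c_1}$. Since $\nu\ge r/5$ for large $r$, a sufficiently small $c$ ensures both $d\le\frac16$ and $cr^2/\epsilon<\nu^2/(2d)$. The theorem follows.

**Corollary.** *Let $A$ have order $3r$ and the roots of theorem 6.1, each with multiplicity three. Let $x^0$ have independent standard normal components, and let $0<\alpha<1$ be constant. With probability tending to 1 as $r\to\infty$, uniformly in $\epsilon$ and $\alpha$, some Lanczos vector has residual at least $\epsilon$ at every step $i\le cr^2/(\alpha\epsilon)$.*

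The $a_k^2$ are independent chi-square variables with three degrees of freedom. They have mean 3, and their reciprocals have mean 1. By the law of large numbers, $x^0$ is balanced with probability tending to 1.

---

⁹ G. Szegő, Orthogonal Polynomials, Amer. Math. Soc. Colloquium Publications **23**, sections 2.2 and 3.1.

## VII. Concluding Remarks

Corollary 2 does not extend to the rest of the range $\alpha<2/M$ in which the iterates themselves converge. Let $1<\alpha<2$, take the roots $0,\ 2/\alpha-1,\ 1$, and start with $\mu^0<1-1/\alpha$. By the results of Hestenes and Karush, $\mu^i$ decreases to 0. It does so geometrically, because the multipliers of $a^i_2/a^i_1$ and $a^i_3/a^i_1$ tend in modulus to $\alpha-1<1$. The ratio $|a^i_3/a^i_2|$ is multiplied at each step by

$$\frac{\alpha-1-\alpha\mu^i}{\alpha-1+\alpha\mu^i},$$

and so has a positive limit. Lemma 2.2 requires only that the coefficients be nonzero. With $j=2$ it shows that $t^i_3$ has a positive limit, so the series in eq (12) diverges.

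Theorem 5.1 also gives a bound for the Toda flow. Let $t_j(\tau)$ be the off-diagonal elements formed from $e^{-\tau A}x^0$. Use a constant shift $\sigma$ in eq (4) and let $\sigma\to\infty$, so that the sums over bounded time intervals become integrals. Since the initial time is arbitrary,

$$\int_{-\infty}^\infty\sum_{j=2}^rt_j(\tau)\,d\tau\le\frac{Cr(r-1)}2.$$

The orders of magnitude in eq (2) agree, but our constant is large. We have not been able to decide whether it may be replaced by $\pi/2$. That value would allow exactly one right angle for each pair of roots.
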